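\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\parskip=\medskipamount

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eN}{\varepsilon_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Spectra of Matrix L\'evy Processes]{On the Limits of Hausdorff Continuity for the Spectra of Matrix L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_t$ be the $N\times N$ Hermitian L\'evy process that Benaych-Georges and Cabanal-Duvillard attach to a free L\'evy process with L\'evy measure $\nu$. Williams proved that compactly supported free L\'evy processes have Hausdorff continuous supports at positive times, and asked whether a coarse form of this continuity is visible in the matrices. We show that, on a compact interval of positive times, the spectrum of $X_t$ is asymptotically Hausdorff continuous in probability if and only if both tails of $\nu$ satisfy Gnedenko's condition for the law of large numbers for maxima. For compactly supported $\nu$, the mean of the largest jump of the spectrum, truncated at $1$, is $O(1/\log N)$ along a subsequence. This cannot be improved. We construct compactly supported examples where it is at least $c/\log N$ for all large $N$, and others where it decays arbitrarily slowly along a subsequence.
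\end{abstract}

\maketitle

\section{Introduction}

Let $(\gamma,\sigma^2,\nu)$ be a L\'evy triplet on $\R$ and let $\{\mu_t\}_{t\ge0}$ be the free convolution semigroup with this triplet. Its \textit{matrix model}, due to Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}, is the $N\times N$ Hermitian L\'evy process
\begin{align*}
X_t={}&\gamma t+\sigma B_t+\sum_{t_j\le t,\ |x_j|>1}x_ju_ju_j^*\\
&+\lim_{\theta\downarrow0}\Big(\sum_{t_j\le t,\ \theta<|x_j|\le1}x_ju_ju_j^*-t\int_{\theta<|x|\le1}x\,d\nu(x)\Big).
\end{align*}
Here $\Pi=\{(t_j,x_j)\}$ is a Poisson process of intensity $N\,dt\,d\nu$, the $u_j$ are uniform unit vectors in $\mathbb C^N$, and $B_t$ is the Hermitian Brownian motion with
$$\operatorname{Var}\operatorname{Tr}(AB_t)=\frac{t}{N+1}\big(\operatorname{Tr}A^2+(\operatorname{Tr}A)^2\big),\qquad A=A^*.$$
All of these are independent. The empirical eigenvalue distribution of $X_t$ converges to $\mu_t$ as $N\to\infty$.

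Williams \cite{W} proved that $\supp(\mu_t)$ is continuous in the Hausdorff metric $d_H$ for $t>0$ when these measures are compactly supported. He closed by asking whether some coarse continuity holds for the empirical eigenvalue distributions of the matrix models. We read this as a question about their supports, the spectra $\Sigma_t:=\spec(X_t)$, and we determine exactly when the answer is positive.

Fix $0<a<b<\infty$ and set
$$\omega_N(h):=\sup_{\substack{a\le s\le t\le b\\ t-s\le h}}d_H(\Sigma_s,\Sigma_t),\qquad D_N:=\sup_{a<t\le b}d_H(\Sigma_{t-},\Sigma_t).$$
We call the spectrum \textit{coarsely continuous} on $[a,b]$ if, for every $\epsilon>0$,
$$\lim_{h\downarrow0}\limsup_{N\to\infty}\mathbb P(\omega_N(h)>\epsilon)=0.$$

\begin{theorem}\label{criterion}
For an arbitrary L\'evy triplet, the following are equivalent.
\begin{enumerate}
\item The spectrum is coarsely continuous on $[a,b]$.
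\item $D_N\to0$ in probability.
\item Each of the two tails $T(x)=\nu((x,\infty))$ and $T(x)=\nu((-\infty,-x))$ either vanishes for large $x$ or satisfies
$$\lim_{x\to\infty}\frac{T(x+\delta)}{T(x)}=0\quad\text{for every }\delta>0.$$
\end{enumerate}
\end{theorem}

The condition in (3) is Gnedenko's criterion for the law of large numbers for maxima \cite{G}. It cannot be read off from the free supports. For $d\nu=e^{-|x|^\alpha}dx$ it holds exactly when $\alpha>1$, while $\supp(\mu_t)=\R$ for all $\alpha,t>0$. At $\alpha=1$ we find the limit law of $D_N$ (Corollary \ref{laplace}).

Behind the criterion is a comparison of the spectrum with the compact set of \textit{jump sizes}
$$J_t:=\{0\}\cup\{x_j:t_j\le t\}.$$
The largest jump of this set is $\Delta_N:=\sup_{a<t_j\le b}\dist(x_j,J_{t_j-})$.

\begin{theorem}\label{comparison}
Assume that $\int x^2\log(2+|x|)\,d\nu(x)<\infty$. There is a constant $K$, depending only on the triplet, such that for each fixed $h\in(0,1]$, with probability tending to one,
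$$\big|d_H(\Sigma_s,\Sigma_t)-d_H(J_s,J_t)\big|\le K\sqrt h$$
simultaneously for all $a\le s\le t\le b$ with $t-s\le h$. In particular, $D_N-\Delta_N\to0$ in probability.
\end{theorem}

In the compactly supported setting of \cite{W}, coarse continuity therefore always holds. However, it may set in very slowly. Write $\overline D_N:=\E\min(D_N,1)$.

\begin{theorem}\label{rates}
Let $0<a<b<\infty$ be given.
\begin{enumerate}
\item If $\nu$ has compact support, then $\liminf_N\overline D_N\log N<\infty$.
\item There is a finite measure $\nu$ on $(1,2]$ for which the triplet $(0,0,\nu)$ has $\liminf_N\overline D_N\log N>0$.
\item For each positive sequence $\eta_N\to0$, there is a finite measure $\nu$ on $(1,2]$ for which $(0,0,\nu)$ has $\limsup_N\overline D_N/\eta_N=\infty$.
\end{enumerate}
\end{theorem}

For a slightly modified model, convergence of the empirical distributions as a process was proven in \cite{PPR}. That result uses the weak topology, which does not see individual eigenvalues. The jumps of the eigenvalues for fixed $N$ were studied in \cite{PR}. At a single time, it is known that the largest eigenvalues of a weighted sample covariance matrix can follow the largest weights. See \cite{KLP} and \cite{DXYZ}, which treat positive weights with prescribed edge or tail behavior. Our theorems require control of every gap of the spectrum at all times, for weights of both signs and with no regularity of $\nu$.

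This control comes from Proposition \ref{spikes}, which develops the outlier analysis of Benaych-Georges and Nadakuditi \cite{BN}. Its closest predecessor is Theorem 2.1 of J.~Huang \cite{JH}, which allows growing rank, with constants depending on the norms and on the separation of the outliers. Our constants depend on neither. The general Gaussian theory of \cite{BCSV} also gives Hausdorff estimates, with an error of order $N^{-1/4}(\log N)^{3/4}$ for bounded positive weights. We do not use it.

\section{Preliminaries}

We take $N\ge3$ and put $\eN:=\sqrt{\log N/N}$. The normalized trace is $\tr$, and $\|R\|_2:=(\tr R^*R)^{1/2}=N^{-1/2}\|R\|_{HS}$. For Hermitian $A,A'$ and a unit vector $v$, we freely use
$$d_H(\spec A,\spec A')\le\|A-A'\|,\qquad \dist(\lambda,\spec A)\le\|(\lambda-A)v\|.$$

The \textit{Cauchy transform} and \textit{$F$-transform} of $A$ are the rational functions $G_A(z):=\tr(z-A)^{-1}$ and $F_A:=1/G_A$. The Nevanlinna representation reads
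\begin{equation}\label{nev}
F_A(z)=z-\tr A-\int\frac{d\tau(s)}{z-s},
\end{equation}
where $\tau$ is a finitely supported positive measure on $[-\|A\|,\|A\|]$ of mass at most $\|A\|^2$. For a finite set $E\subset\R$, define
$$S_A(E):=\{\lambda\in\R:F_A(\lambda)\in E\}.$$
Then $S_A(\{0\})=\spec A$. Each $S_A(\{x\})$ has at most $N$ points, and $1/(F_A-x)$ is the Cauchy transform of a probability measure on this set. Moreover, $F_A$ maps every component of $\R\setminus\supp(\tau)$ onto $\R$, with $F_A'\ge1$. Hence
\begin{equation}\label{lip}
d_H(S_A(E),S_A(E'))\le d_H(E,E').
\end{equation}

Let $x_1,\dots,x_n$ be nonzero real numbers and let $u_1,\dots,u_n$ be independent uniform unit vectors, forming the columns of a matrix $U$. With $\Lambda=\diag(x_j)$, we write $Z:=U\Lambda U^*=\sum x_ju_ju_j^*$ and
\begin{equation}\label{rho}
\rho:=\frac1N\sum|x_j|+\Big(\frac1N\sum x_j^2\Big)^{1/2}+\eN\max|x_j|.
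\end{equation}
If $R=(z-A)^{-1}$ and $\Lambda^{-1}-U^*RU$ is invertible, then $z\notin\spec(A+Z)$ and
\begin{equation}\label{wood}
(z-A-Z)^{-1}=R+RU(\Lambda^{-1}-U^*RU)^{-1}U^*R.
\end{equation}

An estimate holds \textit{with high probability} if, for each $p\ge1$, it fails with probability at most $N^{-p}$ once its constant $C$ is large enough in terms of $p$ alone. Polynomially many such estimates may be assumed simultaneously. The next two lemmas are applications of standard concentration and decoupling methods, for which we refer to \cite{V}.

\begin{lemma}\label{conc}
Let $n\le N^2$. Fix an $N\times N$ complex matrix $R$, a unit vector $v$ and weights $w_1,\dots,w_n\ge0$. Put
$$W=\diag(w_j),\qquad w_*=\max w_j,\qquad \hat w=\frac1N\sum w_j+\eN^2w_*.$$
With high probability,
\begin{gather}
|u_j^*Ru_j-\tr R|\le C(\eN\|R\|_2+\eN^2\|R\|)\quad\text{for all }j,\label{c1}\\
\|W^{1/2}(U^*RU-\tr R)W^{1/2}\|\le C\big(\sqrt{w_*\hat w}\,\|R\|_2+\hat w\|R\|\big),\label{c2}\\
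\|Zv\|\le C\rho.\label{c3}
\end{gather}
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to bound $L^q$ norms, denoted $[\,\cdot\,]_q$, where $q$ is a large multiple of $\log N$. Realize independent complex Gaussian vectors of covariance $I/N$ as $g_j=r_ju_j$, with the radii independent of the directions. We have $\E r_j^2=1$ and $\E r_j^4\le2$, so that $(\E r_j)^2\ge1/2$. By Jensen's inequality conditional on $U$, we may replace $u_j$ by $g_j$ in \eqref{c1} and \eqref{c3}. At the cost of a factor $2$, we may do the same in the off-diagonal part of \eqref{c2}.

Now \eqref{c1} is the Hanson--Wright inequality. It also bounds the diagonal part of \eqref{c2}, because $\eN^2w_*\le\hat w$.

The off-diagonal part of a matrix $M$ is $4\E[PM(1-P)]$, where $P$ is a uniformly random diagonal projection. It therefore suffices to bound $[\|\Gamma^*R\Gamma'\|]_q$, where $\Gamma$ has columns $\sqrt{w_j}g_j$ and $\Gamma'$ is an independent copy. For a fixed matrix $Q$, Chevet's inequality and Gaussian concentration give
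\begin{align*}
[\|Q\Gamma\|]_q&\le C\big(\sqrt{\hat w}\,\|Q\|+\sqrt{w_*/N}\,\|Q\|_{HS}\big),\\
[\|Q\Gamma\|_{HS}]_q&\le C\sqrt{\hat w}\,\|Q\|_{HS}.
\end{align*}
Apply the first bound conditionally with $Q=(R\Gamma')^*$, and then apply both to $R\Gamma'$. This proves \eqref{c2}.

For \eqref{c3}, write $g_j=\alpha_jv+g_j'$ with $g_j'\perp v$. Then
$$\sum x_jg_jg_j^*v=\Big(\sum x_j|\alpha_j|^2\Big)v+\sum x_j\bar\alpha_jg_j'.$$
Given the $\alpha_j$, the last sum has the law of $(\sum x_j^2|\alpha_j|^2)^{1/2}g_1'$, and $[\|g_1'\|]_q\le C$. The variables $N|\alpha_j|^2$ are independent standard exponentials. For $c_j\ge0$, Bernstein's inequality gives
$$\Big[\sum c_j|\alpha_j|^2\Big]_q\le\frac CN\Big(\sum c_j+q\max c_j\Big).$$
Take $c_j=|x_j|$ and $c_j=x_j^2$.
\end{proof}

For $\theta>0$, let $Y_t^\theta$ be the process $X_t$ with its jumps of norm greater than $\theta$ removed. We define
$$\gamma_\theta:=\gamma+\int x(1_{|x|\le\theta}-1_{|x|\le1})\,d\nu,\qquad \sigma_\theta^2:=\sigma^2+\int_{|x|\le\theta}x^2\,d\nu,$$
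so that $Y^\theta_t-t\gamma_\theta$ is a martingale.

\begin{lemma}\label{small}
For $\theta,h>0$, with probability at least $1-e^{-N}$,
$$\sup_{t\le h}\|Y_t^\theta-t\gamma_\theta\|\le40(\theta+\sigma_\theta\sqrt h).$$
\end{lemma}

\begin{proof}
Put $M_t=Y_t^\theta-t\gamma_\theta$ and $\ell=\theta+\sigma_\theta\sqrt h$, and fix a unit vector $v$. The $k$-th moment of $N|u_j^*v|^2$ is at most $k!$. Thus, for $r=\pm1/(2\ell)$, the L\'evy--Khintchine formula yields
$$\log\E e^{rNv^*M_hv}\le Nh\Big(r^2\sigma^2+\int_{|x|\le\theta}\sum_{k\ge2}|rx|^kd\nu\Big)\le2Nhr^2\sigma_\theta^2\le\frac N2.$$
By Doob's inequality, $\sup_{t\le h}|v^*M_tv|>20\ell$ has probability at most $2e^{-19N/2}$. Sum this over a $1/4$-net of the sphere with at most $81^N$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net.
\end{proof}

\section{Main Results}

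We begin with three propositions. The first locates the whole spectrum of a random perturbation. The other two use it to bound the motion of $\Sigma_t$ from above and from below.

\begin{proposition}\label{spikes}
Let $A$ be any fixed Hermitian matrix, and let $Z$ and $\rho$ be as in \eqref{rho}, with $n\le N^2$. With high probability,
$$d_H\big(\spec(A+Z),\,S_A(\{0,x_1,\dots,x_n\})\big)\le C\rho.$$
\end{proposition}

\begin{proof}
Write $S=S_A(\{0,x_1,\dots,x_n\})$ and $G=G_A$.

We first show that every eigenvalue is near $S$. Fix $\lambda\in\R$ with $\delta:=\dist(\lambda,S)\ge C_1\rho$, where $C_1\ge1$ will be large. Set $R=(\lambda-A)^{-1}$ and
$$\beta_j:=\Big(\frac1{x_j}-G(\lambda)\Big)^{-1}=x_j+\frac{x_j^2}{F_A(\lambda)-x_j},\qquad w_j:=|\beta_j|.$$
We claim that
\begin{equation}\label{weights}
w_j\le|x_j|+\frac{x_j^2}{\delta},\qquad w_j\|R\|_2^2\le\frac2\delta.
\end{equation}
The first bound holds because $1/(F_A-x_j)$ is the Cauchy transform of a probability measure on $S$. For the second, recall that $\spec A\subset S$. For real $|s|<\delta$ we therefore have
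$$|G(\lambda+s)-G(\lambda)|=|s|\tr\big(R(\lambda+s-A)^{-1}\big)\ge\tfrac12|s|\,\|R\|_2^2.$$
On $(\lambda-\delta,\lambda+\delta)$ the function $G$ is continuous and decreasing, and it omits the value $1/x_j$. Hence $|1/x_j-G(\lambda)|\ge\delta\|R\|_2^2/2$, as claimed.

The first bound in \eqref{weights} gives $\hat w\le2\rho+2\rho^2/\delta\le4\rho$. By the second bound and \eqref{c2}, the matrix
$$W^{1/2}(\Lambda^{-1}-U^*RU)W^{1/2}$$
differs from $\diag(\operatorname{sgn}\beta_j)$ by at most $C(\sqrt{\rho/\delta}+\rho/\delta)$ in norm. This is at most $1/2$ for large $C_1$, so the matrix has an inverse of norm at most $2$. Since $\|UW^{1/2}\|^2\le\sum w_j\le4N\rho$, formula \eqref{wood} gives
$$\|(\lambda-A-Z)^{-1}\|\le\frac1\delta+\frac{8N\rho}{\delta^2}\le\frac{9N}\rho.$$

Consider the points of $\frac{\rho}{10N}\mathbb Z$ within distance $2N\rho$ of $\spec A$. There are $O(N^3)$ of them, so with high probability the last bound holds at all those with $\dist(\lambda,S)\ge C_1\rho$. Because $\|Z\|\le N\rho$, each eigenvalue of $A+Z$ is within $\rho/(10N)$ of one of our lattice points. The resolvent bound fails at that point. Hence the eigenvalue is within $(C_1+1)\rho$ of $S$.

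Conversely, fix one of the $O(N^3)$ points $\lambda\in S$. If $\lambda\in\spec A$, apply \eqref{c3} to an eigenvector to get $\dist(\lambda,\spec(A+Z))\le C\rho$. This also disposes of all $\lambda$ within $C_2\rho$ of $\spec A$, where $C_2$ will be large. For any other $\lambda\in S$ we have $\tr R=1/x_j$ for some $j$, and so
$$\eN\|R\|\le\frac{1}{C_2|x_j|}\le\frac{\|R\|_2}{C_2}.$$
Applying \eqref{c1} to $R$ and to $R^2$, we obtain
$$|1-x_ju_j^*Ru_j|\le C\eN|x_j|\,\|R\|_2,\qquad \|Ru_j\|^2\ge\tfrac12\|R\|_2^2.$$
Thus the unit vector $v=Ru_j/\|Ru_j\|$ satisfies
$$\|(\lambda-A-x_ju_ju_j^*)v\|=\frac{|1-x_ju_j^*Ru_j|}{\|Ru_j\|}\le C\rho.$$
It is independent of $Z-x_ju_ju_j^*$, so \eqref{c3} gives $\|(\lambda-A-Z)v\|\le C\rho$.
\end{proof}

For a finite set $I$ of indices of $\Pi$, put $Z_I=\sum_{j\in I}x_ju_ju_j^*$ and $E_I=\{0\}\cup\{x_j:j\in I\}$. Let $\rho_I$ be the corresponding quantity \eqref{rho}.

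\begin{proposition}\label{upper}
Condition on $\Pi$. Fix a time $s$ and a set $I$ of at most $N^2/2$ indices with $t_j>s$. With high probability,
$$d_H(\Sigma_s,\spec(X_s+Z_I))\le\max_{j\in I}\dist(x_j,J_s)+C\rho_I.$$
The same holds with $s-$ in place of $s$, for indices with $t_j\ge s$.
\end{proposition}

\begin{proof}
For each $j\in I$, choose a point of $J_s$ nearest to $x_j$. Its modulus is at most $2|x_j|$, since $0\in J_s$. If it is nonzero, choose one jump of that size occurring by time $s$. Let $I_0$ be the set of the chosen indices. Then $\rho_{I_0\cup I}\le3\rho_I$ and
$$d_H(E_{I_0},E_{I_0\cup I})=\max_{j\in I}\dist(x_j,J_s).$$
The matrix $A=X_s-Z_{I_0}$ is conditionally independent of the vectors $u_j$ with $j\in I_0\cup I$. Apply Proposition \ref{spikes} to $A+Z_{I_0}$ and to $A+Z_{I_0\cup I}$, and compare the two results by \eqref{lip}. The proof for $s-$ is identical.
\end{proof}

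The next proposition shows that a new jump size can create an isolated eigenvalue, even when it is very close to the earlier sizes. The sum in its hypothesis is a discrete counterpart of the function that describes the free supports in \cite{HW} and \cite{W}.

\begin{proposition}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $x_1,\dots,x_n,y\in[1,2]$ and $\delta\in(0,1]$ satisfy
$$|x_j-y|\ge\delta\ \text{ for all }j,\qquad\frac1N\sum_j\frac1{(x_j-y)^2}\le c,\qquad\eN\le c\delta.$$
Let $Z=\sum x_ju_ju_j^*$ and let $u$ be a further independent uniform unit vector. With probability at least $1-1/N$,
$$d_H(\spec Z,\spec(Z+yuu^*))\ge\delta/800.$$
\end{proposition}

\begin{proof}
We use the preceding estimates with $p=20$. Thus the constants $C$ are absolute, and $c$ is chosen after them. Note that $n\le cN$.

Let $r_k=4^{-k}$, and let $m$ be the least integer with $r_m<\delta$. For $1\le k\le m$, let the $k$-th group consist of those $j$ with $r_k<|x_j-y|\le r_{k-1}$, and denote its cardinality by $N\kappa_k$. The hypotheses give
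\begin{equation}\label{scales}
\sum_{k=1}^m\frac{\kappa_k}{r_k^2}\le16c,\qquad\eN\le4cr_m.
\end{equation}
Let $A_k$ be the part of $Z$ coming from the first $k$ groups. Put $G_k=G_{A_k}$ and $s_k=r_k/100$.

We construct real numbers $\lambda_k$ with $G_k(\lambda_k)=1/y$ such that the discs $\mathbb D_k=\{|z-\lambda_k|<s_k\}$ are nested, $\mathbb D_k$ misses $\spec A_k$, and
\begin{equation}\label{induct}
|G_k'(z)+z^{-2}|\le C_3\sum_{i\le k}\frac{\kappa_i}{r_i^2},\qquad z\in\mathbb D_k.
\end{equation}
For $k=0$ we have $G_0(z)=1/z$, and we take $\lambda_0=y$. Once $c$ is small in terms of the absolute constant $C_3$, the bounds \eqref{scales} and \eqref{induct} imply
\begin{equation}\label{slope}
|G_k'|\le2\ \text{ on }\mathbb D_k,\qquad G_k'\le-1/5\ \text{ on }\mathbb D_k\cap\R.
\end{equation}

Suppose that step $k-1$ is complete, and condition on $A_{k-1}$. If the $k$-th group is empty, take $\lambda_k=\lambda_{k-1}$. Otherwise, let $U$ and $\Lambda$ refer to this group. For $z$ in $\Omega=\{|z-\lambda_{k-1}|\le2s_k\}$, put $R=(z-A_{k-1})^{-1}$. Every eigenvalue $\xi$ of $A_{k-1}$ satisfies $|z-\xi|\ge|\lambda_{k-1}-\xi|/2$. Together with \eqref{slope}, this gives
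$$\|R\|\le\frac{50}{r_k},\qquad\|R\|_2^2\le4|G_{k-1}'(\lambda_{k-1})|\le8,\qquad\Big|\tr R-\frac1y\Big|\le\frac{r_k}{25}.$$
The same comparison, with \eqref{c1} applied to $(\lambda_{k-1}-A_{k-1})^{-2}$, shows that $\|R^*u_j\|=\|Ru_j\|\le C$ for all $z\in\Omega$ and all $j$ in the group.

Use \eqref{c2} with unit weights, for which $\hat w=\kappa_k+\eN^2\le32cr_k^2$. We obtain $\|U^*RU-\tr R\|\le C\sqrt c\,r_k$ on an $N^{-3}$-net of $\Omega$. The $z$-derivative of this matrix has norm at most $(n+1)\|R\|^2\le N^2$. For small $c$, the matrix therefore has norm at most $r_k/25$ on all of $\Omega$. As $|1/x_j-1/y|\ge r_k/4$, it follows that
$$\|(\Lambda^{-1}-U^*RU)^{-1}\|\le6/r_k.$$
By \eqref{wood}, the set $\Omega$ misses $\spec A_k$, and on $\Omega$ we have
\begin{equation}\label{change}
|G_k-G_{k-1}|\le\frac{6}{Nr_k}\|RU\|_{HS}\|R^*U\|_{HS}\le\frac{C\kappa_k}{r_k}<\frac{s_k}{10}.
\end{equation}
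By \eqref{slope}, the values $G_{k-1}(\lambda_{k-1}\pm s_k/2)$ lie on opposite sides of $1/y$, at distance at least $s_k/10$ from it. Hence $G_k(\lambda_k)=1/y$ for some real $\lambda_k$ within $s_k/2$ of $\lambda_{k-1}$. The disc $\mathbb D_k$ lies in $\Omega$, at distance at least $s_k/2$ from its boundary. Cauchy's estimate and \eqref{change} now give \eqref{induct}, which completes the induction.

Finally, $\lambda_m\in S_Z(\{y\})$ and $\dist(\lambda_m,\spec Z)\ge s_m\ge\delta/400$. By Proposition \ref{spikes}, the matrix $Z+yuu^*$ has an eigenvalue within $C\eN\le\delta/800$ of $\lambda_m$. We have used $O(N^7)$ estimates, so the total probability of failure is at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
Put $\theta=\sqrt h$. In this proof, $K$ denotes constants depending only on the triplet, and all assertions hold with probability tending to one. The moment assumption implies $N\nu(|x|>\epsilon/\eN)\to0$ for each $\epsilon>0$. Hence
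\begin{equation}\label{maxjump}
\eN\max_{t_j\le b}|x_j|\to0\quad\text{in probability.}
\end{equation}

We first reduce to finitely many times. Observe that $h|\gamma_\theta|\le h(|\gamma|+\sigma_1^2/\theta)\le K\theta$. Applying Lemma \ref{small} on each cell of the grid $a+h\mathbb N$, we get
\begin{equation}\label{osc}
\|Y_t^\theta-Y_s^\theta\|\le K\theta\qquad(a\le s\le t\le b,\ \ t-s\le2h).
\end{equation}
Let $\mathcal T\subset[a,b]$ consist of the grid points, including $a$, and the times of the jumps with $|x_j|>\theta$. Then $|\mathcal T|=O(N)$. Replacing a time by the last point of $\mathcal T$ not exceeding it moves both $\Sigma_t$ and $J_t$ by at most $K\theta$. It thus suffices to treat $s<t$ in $\mathcal T$ with $t-s\le2h$.

For the upper bound, let $I=\{j:s<t_j\le t,\ |x_j|>\theta\}$. The law of large numbers on each grid cell gives $N^{-1}\sum_Ix_j^2\le Kh$, and therefore $N^{-1}\sum_I|x_j|\le Kh/\theta$. By \eqref{maxjump}, we have $\rho_I\le K\theta$. Proposition \ref{upper} and \eqref{osc} yield
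$$d_H(\Sigma_s,\Sigma_t)\le d_H(J_s,J_t)+K\theta$$
for all $O(N^2)$ pairs at once.

For the lower bound, choose $L\ge1$ so that
$$\int_{|x|>L}|x|\,d\nu+\Big(\int_{|x|>L}x^2d\nu\Big)^{1/2}<\frac\theta{1+b},$$
and note that $|\gamma_L|\le K$. We claim that there is an interval $Q=[-M,M]$, independent of $N$, such that
\begin{equation}\label{far}
d_H\big(\Sigma_t\cup Q,\ (J_t+t\gamma_L)\cup Q\big)\le K\theta,\qquad t\in\mathcal T.
\end{equation}
Write $X_t=A+Z_I$, where $A=Y_t^L$ and now $I=\{j:t_j\le t,\ |x_j|>L\}$. The law of large numbers and \eqref{maxjump} give $\rho_I\le\theta$. By Proposition \ref{spikes}, the set $\Sigma_t$ is within $K\theta$ of $S_A(E_I)$.

Lemma \ref{small} bounds $\|A\|$ by a number $M_0\ge1$ independent of $N$ and of $t\le b$. The martingale $\tr Y_t^L-t\gamma_L$ has variance $t\sigma_L^2/N$, so its modulus stays below $\theta$ on $[0,b]$. By \eqref{nev},
$$|F_A(\lambda)+t\gamma_L-\lambda|\le2\theta\quad\text{whenever }|\lambda|\ge M_1:=M_0+M_0^2/\theta.$$
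Thus each point of $S_A(E_I)$ of modulus at least $M_1$ is within $2\theta$ of $E_I+t\gamma_L$. Conversely, by the intermediate value theorem, each point of $E_I+t\gamma_L$ of modulus at least $M_1+2\theta$ is within $2\theta$ of $S_A(E_I)$. This proves \eqref{far} with $M=M_1+2+L+b|\gamma_L|$.

Put $M_2=M+b|\gamma_L|$. Choose $M_3>M_2$ so that, for each sign, $\nu$ charges $\pm(M_2,M_3)$ if it charges $\pm(M_2,\infty)$. Since $a>0$, the set $J_a$ meets each of these two bounded intervals that $\nu$ charges. It also comes within $\theta$ of every point of $\supp(\nu)\cap[-M_3,M_3]$.

We may assume that $d:=d_H(J_s,J_t)>\theta$. Pick $x\in J_t$ with $\dist(x,J_s)=d$. Then $|x|>M_3$, say $x>M_3$. In this case $J_s$ meets $(M_2,M_3)$, and so $d\le x-M_2$. The point $x+t\gamma_L$ is therefore at distance at least $d$ from $Q$, and at least $d-2h|\gamma_L|$ from $J_s+s\gamma_L$. By \eqref{far},
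$$d_H(\Sigma_s,\Sigma_t)\ge d_H(\Sigma_s\cup Q,\Sigma_t\cup Q)\ge d-K\theta.$$

This proves the comparison. Letting $s\uparrow t$ in it gives $|D_N-\Delta_N|\le K\sqrt h$, and $h$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Since $D_N\le\omega_N(h)$ for all $h>0$, (1) implies (2).

Assume (3). The tails of $\nu$ decay exponentially, so Theorem \ref{comparison} applies. As $J_t$ increases with $t$, (1) will follow once $d_H(J_a,J_b)\to0$ in probability. By symmetry, we consider only positive jumps.

Fix $\delta>0$ and let $p_k$ be the $\nu$-measure of the cell $(k\delta,(k+1)\delta]$. Suppose that a positive point of $J_b$ is farther than $2\delta$ from $J_a$. Then, for some $k\ge2$, cell $k$ receives a jump during $(a,b]$, while cells $k-1$ and $k$ receive none by time $a$. The probability of this is at most
$$\sum_{k\ge2}bNp_ke^{-aN(p_{k-1}+p_k)}.$$
Each term tends to $0$, which suffices if the right tail eventually vanishes. Otherwise (3) gives $p_k\sim\nu((k\delta,\infty))$ and $p_k/p_{k-1}\to0$. Given $\eta\in(0,1/2)$, choose $k_0$ so that this ratio is below $\eta$ for $k>k_0$. These terms contribute at most
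$$\eta b\sum_{k\ge k_0}Np_ke^{-aNp_k}\le C\eta b/a,$$
uniformly in $N$, because the $p_k$ decrease by a factor of at least $2$ at each step. This proves (1).

Now assume that (3) fails. We show that (2) fails, distinguishing two cases.

Suppose first that $\int x^2\log(2+|x|)\,d\nu<\infty$. For one of the tails, say the right tail $T$, there are $\delta,c>0$ and arbitrarily large $\theta$ with $T(\theta+\delta)\ge cT(\theta)>0$. Take $N=\lceil1/T(\theta)\rceil$. Consider the event that exactly one jump up to time $b$ exceeds $\theta$, and that this jump occurs after time $a$ and exceeds $\theta+\delta$. For large $\theta$, its probability is
\begin{equation}\label{record}
N(b-a)T(\theta+\delta)e^{-bNT(\theta)}\ge c(b-a)e^{-2b}.
\end{equation}
On this event $\Delta_N\ge\delta$. By Theorem \ref{comparison}, (2) fails.

Suppose instead that the integral is infinite, and put $T(x)=\nu(\R\setminus[-x,x])$. Dominated convergence gives $\gamma_\theta=o(\theta)$ and $\sigma_\theta=o(\theta)$ as $\theta\to\infty$. For large $\theta$, Lemma \ref{small} then shows that $\sup_{t\le b}\|Y_t^\theta\|\le41\theta$ with probability at least $1-e^{-N}$.

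The ratio $T(83\theta)/T(\theta)$ cannot tend to zero, since $T$ would then decay faster than every power. So it is at least some $c>0$ for arbitrarily large $\theta$. Take $N=\lceil1/T(\theta)\rceil$ again. As in \eqref{record}, with probability bounded below, there is exactly one jump of modulus greater than $\theta$ up to time $b$, and it occurs after time $a$ and has modulus greater than $83\theta$. At that moment $\|X_t\|$ passes from at most $41\theta$ to at least $42\theta$. Hence $D_N\ge\theta$, and (2) fails.
\end{proof}

\begin{corollary}\label{laplace}
Let $d\nu=e^{-|x|^\alpha}dx$ with $\alpha>0$. Then $\supp(\mu_t)=\R$ for every $t>0$, and the spectrum is coarsely continuous on $[a,b]$ if and only if $\alpha>1$. For $\alpha=1$, the variable $D_N$ converges in law to the maximum of two independent copies of
$$\xi:=\sup_{a<t_j\le b}\ \inf_{t_i<t_j}|y_j-y_i|,$$
where $\{(t_j,y_j)\}$ is a Poisson process of intensity $dt\,e^{-y}dy$ on $(0,\infty)\times\R$. Almost surely, $0<\xi<\infty$.
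\end{corollary}

\begin{proof}
Let $F$ be the $F$-transform of $\mu_t$ and let $\varphi$ be the Voiculescu transform of $\mu_1$. We have $F(z)+t\varphi(F(z))=z$ on $\mathbb C^+$. Taking imaginary parts and using the free L\'evy--Khintchine formula \cite{BV}, we find
$$t\int\frac{x^2\,d\nu(x)}{|F(z)-x|^2}<1.$$
If $\supp(\mu_t)$ missed an interval, then $F$ would have a finite nonzero real boundary value $y$ at some point of it. Fatou's lemma would give $\int x^2(y-x)^{-2}d\nu<\infty$, which is false. The assertion about coarse continuity follows from Theorem \ref{criterion}.

Let $\alpha=1$. Since $0\in J_t$, the positive and negative jumps contribute independently to $\Delta_N$. After translation by $-\log N$, the positive jumps have the law of the stated Poisson process restricted to $y>-\log N$. This process has finitely many points in $(0,b]\times(0,\infty)$. By the Borel--Cantelli lemma, the gaps of $\{y_i:t_i\le a\}$ tend to zero at $-\infty$. Thus the supremum defining $\xi$ is positive and attained. For large $N$, it is unchanged by restricting the process and adjoining the point $-\log N$. Theorem \ref{comparison} completes the proof.
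\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
For (1), let $\supp(\nu)\subset[-L,L]$. A jump with $|x_j|\le\eN$ moves the spectrum by at most $\eN$. The expected number of other jumps up to time $b$ is $O(N^2)$. We apply Proposition \ref{upper} to each of them, at time $t_j-$ and with $I=\{j\}$. Since $\rho_I\le3L\eN$, we obtain
\begin{equation}\label{meanupper}
\overline D_N\le\E\Delta_N+O(\eN).
\end{equation}

Take a single Poisson process of intensity $dt\,d\nu$. By rescaling time, we may realize $\Delta_N$ as the largest Hausdorff jump of its set of jump sizes during $(aN,bN]$. Fix an integer $q>b/a$. These windows are disjoint for $N=q^k$, $k\ge1$.

The jumps that move this set by at least $r$ have sizes which, together with $0$, form an $r$-separated subset of $[-L,L]$. So there are at most $2L/r$ of them. The $i$-th largest of the numbers $\Delta_{q^k}$ is therefore at most $2L/i$. By \eqref{meanupper},
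$$\sum_{k\le n}\overline D_{q^k}\le2L\log n+O(1).$$
It follows that $\liminf_kk\overline D_{q^k}\le2L$, which proves (1).

For the examples, choose $y_1,y_2,\dots\in(1,2]$ successively so that
$$|y_k-y_i|\ge\frac18\max\Big(\frac1k,\,2^{-i}\Big),\qquad i<k.$$
This is possible, since the set forbidden at step $k$ has length at most $\frac14\sum_{i<k}(k^{-1}+2^{-i})\le\frac12$. Let $c$ be the constant of Proposition \ref{lower} and put $c_1=\min(1,c/(128b))$. Consider any measure
$$\nu=\sum_kp_k\delta_{y_k},\qquad0<p_1\le c_1/8,\qquad0<p_{k+1}\le p_k/8.$$
For the triplet $(0,0,\nu)$ we have $X_t=\sum_{t_j\le t}x_ju_ju_j^*$. We claim that there is $c_2>0$ such that, for large $N$,
\begin{equation}\label{example}
1\le Np_k\le8\quad\Longrightarrow\quad\overline D_N\ge c_2/k.
\end{equation}
Note that the hypothesis forces $N\ge8^k$, and hence $k\le\log N$.

Consider the event that exactly one jump up to time $b$ has size in $\{y_i:i\ge k\}$, and that it has size $y_k$ and occurs after time $a$. Its probability is
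$$N(b-a)p_k\exp\Big(-bN\sum_{i\ge k}p_i\Big)\ge(b-a)e^{-10b}.$$
The jumps with sizes in $\{y_i:i<k\}$ are independent of this event. Summing over those which occur by time $b$, we have
$$\E\,\frac1N\sum_j\frac1{(x_j-y_k)^2}=b\sum_{i<k}\frac{p_i}{(y_i-y_k)^2}\le64bc_1\sum_{i\ge1}2^{-i}\le\frac c2.$$
By Markov's inequality, this normalized sum is at most $c$ with probability at least $1/2$.

When both events occur and $N$ is large, Proposition \ref{lower} applies conditionally on $\Pi$ to the jump of size $y_k$, with $\delta=1/(8k)$. It gives $D_N\ge1/(6400k)$ with conditional probability at least $1-1/N$. This proves \eqref{example}.

For (2), take $p_k=c_18^{-k}$. Every large $N$ satisfies $1\le Np_k\le8$ for some $k\le\log N$, so $\overline D_N\ge c_2/\log N$.

For (3), take $p_k=1/N_k$, where the integers $N_k$ grow fast enough to meet the conditions on $p_k$ and to ensure $\eta_{N_k}\le k^{-2}$. Then $\overline D_{N_k}/\eta_{N_k}\ge c_2k$ for all large $k$.
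\end{proof}

\section{Conclusion}

The continuity theorem of \cite{W} does have a matrix counterpart, and this counterpart extends beyond compact support exactly as far as Gnedenko's condition. Under the moment assumption of Theorem \ref{comparison}, the only source of macroscopic discontinuity is the arrival of a jump whose size is far from all earlier sizes. The same mechanism rules out any general power-law rate for compactly supported L\'evy measures.

Two quantitative questions remain. We have not determined whether the logarithm can be removed from the moment assumption in Theorem \ref{comparison}. Also, for finitely supported $\nu$, the estimate \eqref{meanupper} gives $\overline D_N=O(\sqrt{\log N/N})$, and we do not claim that this is the true order.

\end{document}
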